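\documentclass[3p,times,authoryear]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Rk}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Minimal penalties for CART and the number of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the penalty needed when a CART regression tree is grown and pruned on the same $n$ observations of $p\le n$ numerical variables, with Gaussian noise of variance $\sigma^2$. In the worst case over designs and regression functions, the smallest penalty per leaf which gives an oracle inequality in empirical norm has order
\[
\frac{\sigma^2}{n}\min\{p+\log\log n,\ \log n\}.
\]
The dependence on $p$ is therefore linear until $p$ reaches $\log n$. The lower bound rests on an example which also applies to the variable selection procedure of Sauv\'e and Tuleau-Malot. In this example, every penalty depending on the set of variables and on the number of leaves, even a data-driven one, loses a factor of order $\min\{p,\log n\}$ with respect to the best subtree. The matching upper bound concerns pruning for a given set of variables.
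\end{abstract}

\end{frontmatter}

\section{Introduction}

The subject of this paper is the amount of noise that a CART tree can fit, as a function of the number of variables offered to it. This amount dictates the penalty when one sample serves both to grow the tree and to prune it. The usual bounds count all the trees that could be drawn on the data, although the greedy algorithm visits very few of them. We determine how much this count gives away.

\subsection{General framework and state of the art}

CART \citep{BFOS} grows a maximal tree, then prunes it with a penalty proportional to the number $|T|$ of leaves. \citet{GN} justified this form of penalty in regression, and \citet{Gey} in classification. When the two steps share their data, both papers pay a factor $\log n$ multiplied by the Vapnik--Chervonenkis dimension of the splits.

\citet{STM} grow a tree on each subset $M$ of the $p$ variables and select a pair $(M,T)$ by penalization. They call $(M1)$ the situation where growing and pruning use independent samples, and $(M2)$ the situation where they use the same one. For Gaussian noise in $(M2)$, their Proposition 5 and Remark 3 validate
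\begin{equation}\label{source}
pen(M,T)=\alpha\sigma^2\Big[1+(|M|+1)\Big(1+\log\frac{n}{|M|+1}\Big)\Big]\frac{|T|}{n}
+\beta\sigma^2\frac{|M|}{n}\Big(1+\log\frac{p}{|M|}\Big).
\end{equation}
In $(M1)$, the square bracket is replaced by $1$.

A direct count of the trees reduces the bracket to $\log(np)$. This order is obtained by \citet{GMH} in classification under a margin condition; they also argue that the subtrees of CART should be penalized as though the search had been exhaustive. The dependence on $p$ is logarithmic as well in the risk bounds of \citet{KT}. For stopping rules, \citet{XCT} control the criterion uniformly over the cells involving $d$ variables, at the level $d\log(np)/n$. All these estimates of the stochastic error are uniform over cells or partitions, so they make no use of the greedy rule.

In the other direction, the first split on pure noise with one variable reduces the sum of squares by only about $2\sigma^2\log\log n$ \citep{DE,YD}; see \citet{CKT} for consequences of this theory for trees. We know of no earlier result locating the minimal penalty between $\log\log n$ and $\log(np)$.

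\subsection{Main goals}

Our first goal is to show that the factor $|M|$ in the bracket of (\ref{source}) is necessary as long as $|M|\le\log n$. Put $q=\min\{p,\log n\}$. We build a distribution on which CART, with at most $q$ leaves, fits noise of squared norm of order $\sigma^2q^2$. On this distribution no choice of $(\alpha,\beta)$, and hence no final selection by test sample, comes within a factor $o(q)$ of the best subtree.

Our second goal is to prove that nothing worse can happen, apart from the iterated logarithm. In the pruning step the product $|M|\log n$ can be replaced by the sum $|M|+\log\log n$, for every design, every regression function and every depth.

For comparison, an exhaustive search over trees needs $\log n$ per leaf even with one variable, since two splits isolate the largest error. In the worst case, greedy growth thus allows a penalty of smaller order exactly when $p=o(\log n)$.

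Section \ref{prelim} fixes the notation. Sections \ref{lower} and \ref{upper} state the two bounds, and Section \ref{example} describes the example. The lemmas are in Section \ref{appendix} and the proofs of the propositions in Section \ref{proofs}.

\section{Preliminaries}\label{prelim}

\subsection{The context}

We observe $n$ independent copies of $(X,Y)$, where $Y=s(X)+\eps$, the vector $X\in\mathbb{R}^p$ has law $\mu$, and $\eps\sim\mathcal{N}(0,\sigma^2)$ is independent of $X$. The set of the $p$ variables is $\Lambda$.

A function is identified with the vector of its values at $X_1,\dots,X_n$, and a region with the set of observations it contains. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_n^2=\|\cdot\|^2/n$, and $\|\cdot\|_\mu$ for the norm of $\mathbb{L}^2(\mu)$. For a set $G$ of observations, $y(G)=\sum_{i\in G}y_i$ and $\bar y_G=y(G)/|G|$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

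\subsection{Overview of CART}

A split of a node $t$ compares one variable with a threshold and produces two nonempty children $G$ and $G'$. Its \emph{gain} is the decrease of the residual sum of squares,
\begin{equation}\label{gain}
\Delta=\frac{Y(G)^2}{|G|}+\frac{Y(G')^2}{|G'|}-\frac{Y(t)^2}{|t|}
=\frac{|t|}{|G||G'|}\big(Y(G)-|G|\bar Y_t\big)^2=\langle Y,\psi\rangle^2,
\end{equation}
where $\psi$ is the unit vector proportional to $\one_G/|G|-\one_{G'}/|G'|$. The vectors $\psi$ of the splits of a tree are orthonormal.

For $M\subset\Lambda$, the tree $T_{max}^{(M)}$ is grown by taking at each node a split of largest gain among the variables of $M$, until no split exists. For a pruned subtree $T\preceq T_{max}^{(M)}$, let $S_T$ be the space of functions which are constant on its leaves, $\Pi_T$ the orthogonal projection on $S_T$, and $\hat s_{M,T}=\Pi_TY$. The empirical contrast is $\gamma_n(u)=\|Y-u\|_n^2$.

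We call the pair $(M,T)$ \emph{reachable} if $T$ minimizes $\gamma_n(\hat s_{M,T})$ among the subtrees of $T_{max}^{(M)}$ with the same number of leaves. If a penalty depends on $T$ only through $|T|$, every minimizer of $\gamma_n(\hat s_{M,T})+pen(M,T)$ is reachable. This holds however the penalty depends on $M$, on the data, or on a test sample.

\section{Lower bound}\label{lower}

\begin{Prop}\label{P1}
There are absolute constants $c,C>0$ with the following property. If $q=\min\{p,\log n\}\ge C$, there exist a finitely supported law $\mu$ and a function $s$ with $\|s\|_\infty\le2\sigma$, both depending on $(n,p)$, such that with probability at least $1-C/q$:
\begin{enumerate}
\item[(i)] some $T_1\preceq T_{max}^{(\Lambda)}$ satisfies $|T_1|\le q$, $\Pi_{T_1}s=s$ and
\[
\|s-\hat s_{\Lambda,T_1}\|_n^2\le\frac{\sigma^2q}{n};
\]
\item[(ii)] every reachable pair $(M,T)$ satisfies
\[
\|s-\hat s_{M,T}\|_n^2\ge c\,\frac{\sigma^2q^2}{n}.
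\]
\end{enumerate}
The two displayed inequalities also hold with $\|\cdot\|_\mu$ in place of $\|\cdot\|_n$.
\end{Prop}

Take $p\le\log n$. An oracle inequality bounds the loss in (ii) by a multiple of $pen(\Lambda,T_1)+\sigma^2/n$. Since $|T_1|\le p$, the bracket in (\ref{source}) cannot be replaced by any quantity which is $o(|M|)$. For instance, $\log|M|+\log\log n$ is not sufficient.

\begin{Rk}
The example separates $(M1)$ from $(M2)$. Let $p\le\log n$ and prune on a second sample of size $n$. On the event (i), Proposition 4 and Remark 2 of \citet{STM} bound the conditional risk, in the empirical norm of that sample, by $O(\sigma^2p/n)$. In $(M2)$, every tuning of their procedure has loss at least $c\sigma^2p^2/n$.
\end{Rk}

\begin{Rk}
This is a worst-case statement. The variables of the example are dependent, and its constants are far too large for a simulation. We do not claim that independent variables behave in the same way.
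\end{Rk}

\section{Upper bound}\label{upper}

\subsection{Pruning for a given set of variables}

Define
\[
\lambda(n,d)=\min\{d+\log\log n,\ \log(nd)\}.
\]

\begin{Prop}\label{P2}
There is an absolute constant $C_0$ with the following property. Let $n\ge16$, let $s$ and $X_1,\dots,X_n$ be arbitrary, and let $M$ be a set of $d\ge1$ variables. For every $\xi>0$, with probability at least $1-e^{-\xi}-1/n$ conditionally on the design,
\begin{equation}\label{noise}
\|\Pi_T\eps\|^2\le\sigma^2\big(C_0\lambda(n,d)|T|+8\xi\big)\qquad\text{for all }T\preceq T_{max}^{(M)}.
\end{equation}
Let $pen(T)=\alpha\sigma^2\lambda(n,d)|T|/n$ with $\alpha\ge4C_0$. On the same event, every minimizer $\hat T$ of $\gamma_n(\hat s_{M,T})+pen(T)$ over $T\preceq T_{max}^{(M)}$ satisfies
\begin{equation}\label{oracle}
\|s-\hat s_{M,\hat T}\|_n^2\le\inf_{T\preceq T_{max}^{(M)}}\Big\{3\|s-\Pi_Ts\|_n^2+4\,pen(T)\Big\}+\frac{64\sigma^2\xi}{n}.
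\end{equation}
\end{Prop}

\subsection{The minimal penalty}

Following the point of view of \citet{BM}, we now ask how small the penalty may be. Fix $C_1\ge5$. Call $\lambda>0$ \emph{adequate} for $(n,p)$ if, for every $(\mu,s)$, the subtree $\hat T$ of $T_{max}^{(\Lambda)}$ selected with the penalty $\lambda\sigma^2|T|/n$ satisfies
\[
\|s-\hat s_{\Lambda,\hat T}\|_n^2\le C_1\inf_{T\preceq T_{max}^{(\Lambda)}}\Big\{\|s-\Pi_Ts\|_n^2+\lambda\sigma^2\frac{|T|}{n}\Big\}
\]
with probability at least $1/2$. Let $\lambda^*(n,p)$ be the infimum of the adequate values.

\begin{Prop}\label{P3}
There are positive constants $c',C',n_0$, depending only on $C_1$, such that for $n\ge n_0$ and $1\le p\le n$,
\[
c'\min\{p+\log\log n,\log n\}\le\lambda^*(n,p)\le C'\min\{p+\log\log n,\log n\}.
\]
\end{Prop}

\begin{Rk}\label{joint}
Proposition \ref{P1} covers the joint minimization over $(M,T)$, whereas Proposition \ref{P2} covers its first stage, the choice of a subtree for each $M$. For the joint minimization, counting shows that $C\sigma^2\log(np)|T|/n$ gives (\ref{oracle}), with the infimum taken over all pairs. The minimal order for the joint procedure is therefore $\log n$ when $\log n\le p\le n$. We do not prove that $p+\log\log n$ suffices for it when $p=o(\log n)$.
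\end{Rk}

\section{The example}\label{example}

By scaling, we take $\sigma=1$ from now on. Set
\[
J=\lfloor10^{-10}q\rfloor,\quad K=10^8J,\quad r=\tfrac1{200},\quad b_j=r^{2j}n^{1/4},\quad N=n^{3/4},\quad\delta=n^{-1/20}.
\]
Let $\mathcal{V}$ be the set of dyadic subintervals of $\{1,\dots,2^J\}$ with at least two points. An interval $v$ of length $2^{J-j}$ has depth $j(v)=j\in\{0,\dots,J-1\}$. Let $a(v)$ be the last point of its left half and $e(v)$ its last point. Then $a$ is a bijection from $\mathcal{V}$ onto $\{1,\dots,2^J-1\}$, and
\begin{equation}\label{right}
\mathcal{V}(x)=\{v:\ a(v)<x\le e(v)\}
\end{equation}
is the set of intervals having $x$ in their right half. It contains at most one interval of each depth.

We use $2K+1\le p$ variables $U^1,V^1,\dots,U^K,V^K,H$. All the others are constant. Table \ref{atoms} lists atoms of $\mu$, for $1\le i\le K$ and $v\in\mathcal{V}$. For $i'\ne i$, an atom with index $i$ has the same coordinates $U^{i'},V^{i'}$ as $O$.

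\begin{table}[h]
\centering
\begin{tabular}{|c|ccc|c|c|}
\hline
atom & $U^i$ & $V^i$ & $H$ & value of $s$ & $n\times$ mass\\
\hline
$O$ & $0$ & $2^J+1$ & $0$ & $1$ & the remainder\\
$P_i'$ & $2^J$ & $2^J+1$ & $0$ & $-1+\sqrt{J/N}$ & $N$\\
$P_i''$ & $2^J+1$ & $2^J+1$ & $0$ & $-1-\sqrt{J/N}$ & $N$\\
$Q_i$ & $0$ & $0$ & $0$ & $-1$ & $N$\\
$B^-_{i,v}$ & $a(v)$ & $a(v)$ & $1$ & $-\delta$ & $b_{j(v)}$\\
$B^+_{i,v}$ & $a(v)$ & $e(v)$ & $3+j(v)$ & $\delta$ & $b_{j(v)}$\\
\hline
\end{tabular}
\caption{The atoms of the example, apart from the companions.}\label{atoms}
\end{table}

In addition, each of $O$, $P_i'$ and $Q_i$ has two \emph{companions} of mass $n^{0.26}/n$, which differ from it only in the coordinate $H$. One has $H=1$ and $s=-\delta$; the other has $H=2$ and $s=\delta$. The atoms with $H=0$ are called \emph{heavy} and the others \emph{light}. The $B^\pm_{i,v}$ are called \emph{blocks}, and $P_i=P_i'\cup P_i''$. Outside the support we set $s=0$.

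The mechanism has three stages.
\begin{itemize}
\item CART removes $P_i$ by a split on $U^i$. The signal is almost indifferent to the threshold $x_i$, which is therefore chosen by the noise. Each of the $J$ binary digits of $x_i$ is correlated with the noise of one block.
\item CART removes $Q_i$ by a split on $V^i$. This time the signal forces the threshold, and only the blocks $B^+_{i,v}$ with $v\in\mathcal{V}(x_i)$ stay with $O$. Their noise tends to be positive.
\item CART sorts the remaining blocks by depth, using $H$. Each depth gathers the bias of about $K/2$ blocks, so at most $J$ splits gain an amount of order $KJ$.
\end{itemize}
The weak contrasts inside the $P_i$ prevent a large penalty from repairing the damage.

Adding up many weak sign correlations is the classical way to overfit a reused sample in adaptive data analysis \citep{Dwork,BH}. Here the algorithm is led to do so by itself. Describing a path by two inequalities, as in (\ref{right}), is a variant of the ancestor test of \citet{Dietz}.

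\section{Appendix}\label{appendix}

Lemma \ref{known} recalls two published results. Lemma \ref{digits} is used for the example, and Lemmas \ref{layers} and \ref{near} for the upper bound.

\begin{Lemma}\label{known}
\begin{enumerate}
\item[(a)] \citep{Finner} Let $f_t\ge0$ be finitely many functions of independent variables $\eps_1,\dots,\eps_n$. If each $\eps_i$ is an argument of at most $m$ of them, then $\E\prod_tf_t\le\prod_t(\E f_t^m)^{1/m}$.
\item[(b)] \citep{YD} For $s=0$, $\sigma=1$ and one variable without ties, the largest gain of a split of the root, divided by $2\log\log n$, tends to $1$ in probability.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{digits}
Let $g_v^\pm$, $v\in\mathcal{V}$, be independent standard Gaussian variables and $\zeta_v=(g_v^++g_v^-)/\sqrt2$. Let $x^*$ maximize
\[
\Gamma(x)=\sum_{v:\,a(v)<x}r^{j(v)}\zeta_v,\qquad1\le x\le2^J,
\]
and put $\Sigma=\sum_{v\in\mathcal{V}(x^*)}g_v^+$. For each $j<J$, the set $\mathcal{V}(x^*)$ contains an interval of depth $j$ with probability $1/2$. Moreover $\E\Sigma\ge J/30$ and $\E\Sigma^2\le CJ^2$.
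\end{Lemma}

\begin{proof}
For $v\ni x^*$, let $\omega_v=1$ if $x^*$ is in the right half of $v$, and $\omega_v=-1$ otherwise. Reflecting $\{1,\dots,2^J\}$ and changing the signs of all the $g_v^\pm$ preserves the law and reflects $x^*$. This proves the first claim. Since $\E[g_v^+\mid\zeta]=\zeta_v/\sqrt2$, it also gives
\[
\E\Sigma=\frac1{2\sqrt2}\,\E\sum_{v\ni x^*}\omega_v\zeta_v.
\]
Put $\Xi_v=\sum_{w\subsetneq v}r^{j(w)-j(v)}|\zeta_w|$. Comparing $x^*$ with a point in the other half of $v$ gives $\omega_v\zeta_v\ge-\Xi_v$, hence $\omega_v\zeta_v\ge|\zeta_v|-2\Xi_v$.

As $\E e^{-4|\zeta_v|}\le1/5$, Jensen's inequality yields
\[
\E\min_x\sum_{v\ni x}|\zeta_v|\ge-\tfrac14\log(2^J5^{-J})\ge J/5.
\]
For fixed $x$, we have $\sum_{v\ni x}\Xi_v=\sum_wc_w|\zeta_w|$ with $0\le c_w\le2r$ and $\sum_wc_w\le4rJ$. Since $\E e^{\theta|\zeta_w|}\le e^{2\theta}$ for $0\le\theta\le1$,
\[
\E\max_x\sum_{v\ni x}\Xi_v\le2r\log(2^Je^{4J})\le J/20.
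\]
Thus $\E\Sigma\ge J/(20\sqrt2)\ge J/30$. Finally, $|\Sigma|$ is at most the largest modulus of $2^J$ centered Gaussian variables of variance at most $J$, which gives the second moment.
\end{proof}

Consider now any tree whose splits use $d$ variables. At an internal node $t$, order the observations by the splitting variable, breaking ties by index. The left child consists of the first $\tau_t$ of them. Put $w_t=\min\{\tau_t,|t|-\tau_t\}$. For $j\ge0$ with $2^j\le w_t$, the \emph{layer} $L_{t,j}$ is the set of observations of $t$ with rank in $(\tau_t-2^j,\tau_t+2^j]$.

Seen from a node $A$, each proper ancestor has one of $2d$ \emph{directions}, given by its variable and the side on which $A$ lies. In each direction, take the deepest ancestor $t$ with $w_t\ge2^j$, if there is one. These ancestors form a set $\mathcal{F}_j(A)$ with at most $2d$ elements.

\begin{Lemma}\label{layers}
If $t$ is a proper ancestor of $A$ and $L_{t,j}$ meets $A$, then $t\in\mathcal{F}_j(A)$. In particular, for each $j$, an observation belongs to at most $2d$ layers $L_{t,j}$.
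\end{Lemma}

\begin{proof}
Suppose that a deeper ancestor $t'$ has the same direction and $w_{t'}\ge2^j$. The child of $t'$ which does not contain $A$ has at least $2^j$ observations. In the order of $t$, they all lie between $A$ and the cut. Hence $A$ misses $L_{t,j}$.
\end{proof}

The last lemma counts the points which nearly maximize a random walk at every scale. The bound does not depend on the drift, and a tolerance $\theta$ at one scale costs only a factor $e^{C\theta}$.

\begin{Lemma}\label{near}
Let $(R_k)_{k\in\mathbb{Z}}$ have independent Gaussian increments with variance $1$ and arbitrary means. Fix $\mathcal{K}\subset\mathbb{Z}$. For $\tau\in\mathcal{K}$ and $j\ge0$, put
\[
\eta_j(\tau)=2^{-j/2}\max\big\{(R_k-R_\tau)_+:\ k\in\mathcal{K},\ 2^{j-1}<|k-\tau|\le2^j\big\},
\]
with $\max\emptyset=0$. Let $\ell\ge2$ and $0\le h\le\ell$ be integers, let $I$ be an interval of $2^h$ integers, and let $\theta_0,\dots,\theta_{h-1}>0$. Then
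\[
Z=\sum_{\tau\in I\cap\mathcal{K}}\exp\Big(-\sum_{j<h}\frac{\eta_j(\tau)}{\theta_j}\Big)
\quad\text{satisfies}\quad
(\E Z^m)^{1/m}\le m\,\ell^{C}\exp\Big(C\sum_{j<h}\theta_j\Big)
\]
for every integer $m\ge1$.
\end{Lemma}

\begin{proof}
Expand $Z^m$. At the cost of a factor $m!$, it is enough to sum over tuples $\tau_1\le\dots\le\tau_m$. Put $\rho_1=\infty$ and $\rho_i=\tau_i-\tau_{i-1}$. Let $\eps$ be the vector of centered increments; only finitely many coordinates matter.

\medskip\noindent\emph{Step 1: separating the points of a tuple.}
Call $(i,j)$, with $j<h$, \emph{leading} if $\rho_i>2^{j+2}$. A leading pair is \emph{crowded} if $\tau_{i'}-\tau_i\in(2^{j-3},2^{j+2}]$ for some $i'$. Let $\mathcal{R}$ be the set of leading pairs which are not crowded.

For fixed $j$, the intervals $[\tau_i,\tau_i+2^{j+2}]$ of the crowded pairs are disjoint, and each contains gaps of the tuple of total length more than $2^{j-3}$. The number of crowded pairs is therefore at most
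\begin{equation}\label{crowded}
\sum_j2^{3-j}\sum_{i:\,\rho_i\le2^{j+2}}\rho_i\le64m.
\end{equation}

Let $\Phi$ equal $0$ on $[0,\frac14]\cup[2,\infty)$, equal $1$ on $[\frac12,1]$, and be linear in between. For $(i,j)\in\mathcal{R}$ put $\Phi_{ij}(k)=2^{j/2}\Phi(|k-\tau_i|/2^j)$. This function vanishes at every point of the tuple.

If $i\ne i'$, then $\Phi_{ij}$ and $\Phi_{i'j'}$ are never both positive. Indeed, suppose they are, with $j'\le j$. Then $|\tau_i-\tau_{i'}|<2^{j+2}$, which forces $i'>i$ and $2^{j'+2}<\rho_{i'}\le\tau_{i'}-\tau_i\le2^{j-3}$. So $\Phi_{i'j'}$ is supported within $2^{j-2}$ of $\tau_i$, where $\Phi_{ij}=0$.

Let $\phi_{ij}$ be the vector of increments of $\Phi_{ij}$, and $\phi_{\mathcal{S}}=\sum_{\mathcal{S}}\phi_{ij}$ for $\mathcal{S}\subset\mathcal{R}$. At each real point at most three of the $\Phi_{ij}$ are positive, and $\int(\Phi_{ij}')^2=10$. Hence $\|\phi_{\mathcal{S}}\|^2\le30|\mathcal{S}|$.

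\medskip\noindent\emph{Step 2: replacing tolerances by omitted scales.}
For $\mathcal{R}'\subset\mathcal{R}$, let $\mathcal{G}(\mathcal{R}')$ be the set of values of $\eps$ for which $\eta_j(\tau_i)=0$ for all $(i,j)\in\mathcal{R}'$. Write $\mathcal{S}^+=\{(i,j'):(i,j)\in\mathcal{S},\ |j-j'|\le1\}$. We claim that
\begin{equation}\label{omit}
\E\prod_{(i,j)\in\mathcal{R}}e^{-\eta_j(\tau_i)/\theta_j}\le
\sum_{\mathcal{S}\subset\mathcal{R}}\ \PP\big(\eps\in\mathcal{G}(\mathcal{R}\setminus\mathcal{S}^+)\big)\prod_{(i,j)\in\mathcal{S}}e^{15}\theta_j.
\end{equation}
Take independent standard exponential variables $E_{ij}$. The left side is the probability that $\eta_j(\tau_i)\le\theta_jE_{ij}$ on $\mathcal{R}$. Condition on the $E_{ij}$, and put
\[
\pi_{ij}=\min\{1,\theta_jE_{ij}\},\qquad\mathcal{R}'=\{(i,j):\pi_{ij}<1\},\qquad\phi=\sum_{\mathcal{R}}\pi_{ij}\phi_{ij}.
\]
Subtracting $\phi$ from $\eps$ lowers $R_k-R_{\tau_i}$ by at least $\pi_{ij}2^{j/2}$ when $2^{j-1}<|k-\tau_i|\le2^j$. So our event implies $\eps-\phi\in\mathcal{G}(\mathcal{R}')$.

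Let $\mathcal{S}$ contain each $(i,j)$ independently with probability $\pi_{ij}$, so that $\phi=\E_{\mathcal{S}}\phi_{\mathcal{S}}$. The Gaussian translation formula and Jensen's inequality give
\begin{align*}
\PP\big(\eps-\phi\in\mathcal{G}(\mathcal{R}')\big)
&\le\E\big[\one_{\mathcal{G}(\mathcal{R}')}(\eps)\,e^{-\langle\eps,\phi\rangle}\big]
\le\E_{\mathcal{S}}\,\E\big[\one_{\mathcal{G}(\mathcal{R}')}(\eps)\,e^{-\langle\eps,\phi_{\mathcal{S}}\rangle}\big]\\
&\le\E_{\mathcal{S}}\Big[e^{15|\mathcal{S}|}\,\PP\big(\eps-\phi_{\mathcal{S}}\in\mathcal{G}(\mathcal{R}')\big)\Big].
\end{align*}
We have $\mathcal{R}\setminus\mathcal{R}'\subset\mathcal{S}$. By Step 1, translation by $\phi_{\mathcal{S}}$ does not change $\eta_j(\tau_i)$ for $(i,j)\in\mathcal{R}\setminus\mathcal{S}^+$. The last event therefore implies $\eps\in\mathcal{G}(\mathcal{R}\setminus\mathcal{S}^+)$. After averaging over the $E_{ij}$, a given $\mathcal{S}$ has probability at most $\prod_{\mathcal{S}}\theta_j$. This proves (\ref{omit}).

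\medskip\noindent\emph{Step 3: counting the tuples.}
A set of integers whose mutual distances lie in $b$ of the ranges $(2^{j-1},2^j]$ has at most $2^b$ elements. To see this, cut its convex hull in half, which eliminates the largest range, and use induction.

Put $h_i=\min\{h,\lceil\log_2\max(\rho_i,1)\rceil\}$. Fix the $h_i$, the set of crowded pairs, $\mathcal{S}$, and a realization in which the $R_k$ are distinct. We count the corresponding tuples with $\eps\in\mathcal{G}(\mathcal{R}\setminus\mathcal{S}^+)$. Given its predecessors, $\tau_i$ lies in a set of diameter at most $2^{h_i}$, and $(i,j)$ is leading for $j\le h_i-3$. Two possible values of $\tau_i$ at distance in $(2^{j-1},2^j]$ cannot both have $\eta_j=0$. So in that case $h_i-2\le j\le h_i$, or $(i,j)$ is crowded, or $(i,j)\in\mathcal{S}^+$. By (\ref{crowded}), there are at most $2^{67m+3|\mathcal{S}|}$ tuples.

There are at most $(\ell+1)^m$ choices for the $h_i$, and at most $\sum_{k\le64m}\binom{m\ell}{k}\le(e\ell^{64})^m$ choices for the crowded pairs. Dropping the factors outside $\mathcal{R}$, which are at most $1$, and summing (\ref{omit}), we get
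\[
\E Z^m\le m!\,\big(2^{67}e(\ell+1)\ell^{64}\big)^m\prod_{j<h}(1+8e^{15}\theta_j)^m.\qedhere
\]
\end{proof}

\section{Proofs}\label{proofs}

\subsection{Lower bound}

\subsubsection{Proof of Proposition \ref{P1}}

We take $q$, and hence $J$ and $n$, larger than an absolute constant. Then $K\le q/100$, $b_{J-1}\ge n^{0.24}$, and the number of atoms is at most $10K2^J\le n^{0.001}$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform.

\medskip\noindent\emph{Step 1: a good event.}
By Bernstein's inequality, with probability at least $1-1/n$ every atom of expected count $m$ contains $m\pm\sqrt m\log n$ observations. Fix such a design. The variables $g(B)=\eps(B)/\sqrt{|B|}$, indexed by the atoms, are independent standard Gaussians. Apply Lemma \ref{digits} to $g_v^\pm=g(B^\pm_{i,v})$, and call the resulting objects $\Gamma_i$, $x_i$ and $\Sigma_i$. With probability $1-O(1/J)$:
\begin{enumerate}
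\item[(a)] $|g(B)|\le2\sqrt J$ for every atom, and the sum of $g(B)^2$ over the $7K+3$ heavy atoms and companions is at most $14K$;
\item[(b)] for each $i$, the $2^J$ numbers $\sqrt{2b_0}\,\Gamma_i(x)$ differ pairwise by at least $n^{0.1}$;
\item[(c)] each depth occurs in at least $K/4$ of the sets $\mathcal{V}(x_i)$, and $\sum_i\Sigma_i\ge KJ/60$.
\end{enumerate}
For (a), use a union bound and Chebyshev's inequality. For (b), each difference is Gaussian with variance at least $n^{0.24}$, so the failure probability is at most $K4^Jn^{-0.02}$. For (c), use Lemma \ref{digits}, the independence in $i$, and the inequalities of Hoeffding and Chebyshev.

We work on this event. The light atoms contain at most $n^{0.27}$ observations altogether. Let $\tilde Y$ be obtained by averaging $Y$ on each atom. Then (a) gives
\begin{equation}\label{small}
\|\tilde Y-s\|\le n^{0.01},\qquad\sum_{\text{blocks }B}|\eps(B)|\le n^{0.126}.
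\end{equation}
Every atom has at least $n^{0.24}/2$ observations. So if $u$ takes the same value on two atoms where the values of $s$ differ by $\vartheta$, these two atoms alone give
\begin{equation}\label{merge}
\|u-s\|^2\ge\vartheta^2n^{0.24}/4.
\end{equation}

\medskip\noindent\emph{Step 2: the first $2K$ splits.}
In $T_{max}^{(\Lambda)}$, follow the node $t$ containing $O$, which has $(1-o(1))n$ observations. Let $G$ be the part that a split separates from $O$, and $G'=t\setminus G$. There are three possibilities:
\begin{itemize}
\item the heavy part of $G$ is some $P_i$, and the gain is $(8+o(1))N$;
\item it is some $P_i''$ or some $Q_i$, and the gain is $(4+o(1))N$;
\item it is empty, and the gain is $O(n^{0.27})$.
\end{itemize}
So CART first removes all the $P_i$, using the $U^i$, and then all the $Q_i$, using the $V^i$.

To locate the thresholds, rewrite (\ref{gain}) as
\[
\Delta=c_t-4Y(G)+\frac{(Y(G)+|G|)^2}{|G|}+\frac{(Y(G')-|G'|)^2}{|G'|},
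\]
where $c_t$ depends only on $t$. Fix the heavy part of $G$ to be $P_i$ or $Q_i$. The first fraction is $O(J)$. In the second, $Y(G')-|G'|=O(KN)$, and moving light atoms changes this quantity and $|G'|$ by $O(n^{0.27})$. Among such splits, therefore,
\begin{equation}\label{linear}
\Delta=\text{constant}-4Y(G)+O(n^{0.03}).
\end{equation}

For $G=\{U^i\ge x\}$ with $1\le x\le2^J$, the bounds on the counts give
\[
-Y(G)=\text{constant}+\sum_{a(v)<x}Y(B^+_{i,v}\cup B^-_{i,v})=\text{constant}+\sqrt{2b_0}\,\Gamma_i(x)+O(n^{0.08}).
\]
By (b) and (\ref{linear}), the chosen threshold is $x_i$. The blocks of index $i$ which stay with $O$ are those with $a(v)<x_i$.

Next let $G=\{V^i<y\}$ with $1\le y\le2^J+1$. When both blocks of an interval $v$ lie in $G$, their expected contributions cancel. By (\ref{small}),
\[
-Y(G)=\text{constant}+\delta f(y)+O(n^{0.126}),\qquad f(y)=\sum_{v:\ a(v)<\min(x_i,y),\ e(v)\ge y}b_{j(v)}.
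\]
For $y\le x_i$ the sum is over $\mathcal{V}(y)$. It increases with $y$ by steps of at least $b_{J-1}/2$, because $b_j-\sum_{k>j}b_k\ge b_j/2$. For $y>x_i$ the sum is over a subset of $\mathcal{V}(x_i)$, and this subset is proper unless the split is the same as for $y=x_i$. Since $\delta b_{J-1}\ge n^{0.19}$, CART makes the split $y=x_i$. The blocks which stay with $O$ are now exactly the $B^+_{i,v}$ with $v\in\mathcal{V}(x_i)$.

\medskip\noindent\emph{Step 3: the tree $T_1$.}
We have obtained $2K+1$ nodes. Each consists of $O$, $P_i$ or $Q_i$, two companions, and some blocks. Maximizing the gain in a node amounts to minimizing the distance, on that node, from $\tilde Y$ to the functions which are constant on each child.

For the split $\{H\le0\}$, which separates heavy from light atoms, this distance is at most $n^{0.01}+\sqrt{3J}+\delta n^{0.135}\le n^{0.09}$. Any other partition puts a heavy and a light atom together, so its distance exceeds $n^{0.11}$ by (\ref{small}) and (\ref{merge}). In the light child, the split $\{H\le1\}$ has distance at most $n^{0.01}$, and any other partition has distance more than $n^{0.06}$. CART thus makes these two splits in each of the $2K+1$ nodes.

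Call the resulting tree $T_0$, and let $T_1$ be obtained from it by splitting every $P_i$ into its two atoms. Then $|T_1|=7K+3\le q$ and $\Pi_{T_1}s=s$. Each leaf of $T_1$ contains exactly one heavy atom or companion. By (a) and (\ref{small}),
\[
\|s-\hat s_{\Lambda,T_1}\|^2=\|\Pi_{T_1}\eps\|^2\le28K+o(1)\le q/2,
\]
which proves (i).

By (a), the gain of the split of $P_i$ is at most $2(3+o(1))^2J\le19J$. Leaving $P_i$ unsplit costs a squared error of at least $(2-o(1))J\ge J$.

\medskip\noindent\emph{Step 4: at most $J$ splits of pure noise gain at least $20J^2$.}
Let $A$ be the leaf of $T_0$ containing the companion of $O$ with $H=2$. It is the union of this companion and of sets $A_0,\dots,A_{J-1}$, where $A_j$ consists of the remaining blocks of depth $j$. By (c), $A_j$ contains between $K/4$ and $K$ blocks. The function $s$ is constant on $A$.

Follow the growth below $A$, stopping on each branch as soon as the next split cannot be made with $H$. This gives at most $J$ splits, which we call the \emph{noise splits}. Let $t$ be one of the resulting cells, and suppose that $H$ is not constant on $t$. Let $k$ be the smallest depth of a block in $t$. By (a), (c) and (\ref{small}), whether or not $t$ contains the companion,
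\[
|t|\ge Kb_k/5,\qquad|\bar\eps_t|\le15\sqrt{J/b_k}.
\]
The best split of $t$ uses some $U^i$ or $V^i$. It separates a set $G$ of blocks of index $i$, with at most one of each depth. So $|G|\le2b_k\le|t|/2$ and $|\eps(G)|\le3\sqrt{J|G|}$. By (\ref{gain}), its gain is at most $2(3+15\sqrt2)^2J\le1250J$.

This also bounds the gain of every split of $t$ on $H$. The set $F=t\cap\bigcup_{j'\ge j}A_{j'}$ has at most $2Kb_j$ observations, so (\ref{gain}) gives $|\eps(F)-|F|\bar\eps_t|\le50\sqrt{JKb_j}$. Taking differences,
\begin{equation}\label{level}
\big|\eps(A_j)-|A_j|\bar\eps_t\big|\le100\sqrt{JKb_j}\qquad\text{for every }A_j\subset t.
\end{equation}
This is trivially true also when $H$ is constant on $t$.

Let $\Pi$ be the projection on the span of the indicators of these cells, and let $u=\sum_jb_j^{-1/2}\one_{A_j}$. Then $\|u\|^2\le2KJ$ and $\langle\eps,u\rangle=\sum_i\Sigma_i+o(1)\ge KJ/61$. By (\ref{level}), $|\langle\eps-\Pi\eps,u\rangle|\le100J\sqrt{JK}$. Since $K=10^8J$,
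\[
\|\Pi\eps\|\ge\frac{\langle\Pi\eps,u\rangle}{\|u\|}\ge\frac{\sqrt{KJ}}{87}-71J\ge5J.
\]
The total gain of the noise splits is $\|\Pi\eps\|^2-\eps(A)^2/|A|\ge25J^2-9J\ge20J^2$.

\medskip\noindent\emph{Step 5: reachable pairs.}
We show that every reachable pair has $\|s-\hat s_{M,T}\|^2\ge J^2$.

Each of the $2K+1$ variables is the only one to distinguish $O$ from some other atom, namely $P_i'$, $Q_i$ or a companion. If $M$ omits one of these variables, (\ref{merge}) gives the bound. Otherwise $T_{max}^{(M)}$ and $T_{max}^{(\Lambda)}$ almost surely have the same nodes. If $T$ does not contain $T_0$, one of its leaves contains two companions with values $\pm\delta$, and (\ref{merge}) gives a squared error of at least $n^{0.14}\ge J^2$.

Suppose that $T$ contains $T_0$. If it splits fewer than $J$ of the $P_i$, its squared error is at least $(K-J)J\ge J^2$. Otherwise, add to $T$ the noise splits it lacks and undo the same number of splits of sets $P_i$. The new subtree has $|T|$ leaves. Since $(M,T)$ is reachable, the missing noise splits have total gain at most $J\cdot19J$. Those present in $T$ therefore have total gain at least $J^2$. Each of them has $\langle s,\psi\rangle=0$, so its gain equals $\langle\hat s_{M,T}-s,\psi\rangle^2$. Bessel's inequality completes the proof of (ii).

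Finally, the empirical and true masses of every atom agree up to a factor $1+o(1)$, so the same is true of $\|\cdot\|_n^2$ and $\|\cdot\|_\mu^2$. \hfill$\Box$

\subsection{Upper bound}

\subsubsection{Proof of Proposition \ref{P2}}

The design is fixed. There are at most $(4nd)^D$ trees with $D$ leaves, and $\PP(\chi_D^2\ge x)\le2^{D/2}e^{-x/4}$. A union bound gives (\ref{noise}) with $\log(nd)$ in place of $\lambda(n,d)$. Put $\ell=\lceil\log_2n\rceil$. If $d>\ell$, then $\log(nd)\le2d$. It thus remains to prove (\ref{noise}) for $d\le\ell$, with $d+\log\ell$ in place of $\lambda(n,d)$.

We replace the count of the trees by a weighted count. The weights have a small expected sum, and a tree grown by CART keeps a large weight when the noise in $S_T$ is resampled.

\medskip\noindent\emph{Step 1: each cut nearly maximizes a random walk.}
At most $n^{2d}$ sets of observations can be nodes. Let $\Omega$ be the event that $|\eps(t)|\le3\ell\sqrt{|t|}$ and $|\langle\eps,\psi\rangle|\le3\ell$ for all these sets $t$ and all their splits. Then $\PP(\Omega^c)\le2dn^{2d+1}e^{-9\ell^2/2}\le1/n$.

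Consider an internal node $t$, ordered by its splitting variable. Let $\mathcal{K}_t$ be the set of ranks after which this variable allows a cut. The cut after rank $k$ has
\[
\langle y,\psi_k\rangle=\frac1{\omega_k}\Big(\sum_{i\le k}y_{(i)}-k\bar y_t\Big),\qquad\omega_k=\sqrt{k(|t|-k)/|t|}.
\]
A \emph{label} for $t$ consists of a sign $\varsigma$ and two integers $k_1,k_2$ of modulus at most $3\ell^2$. It defines
\[
\nu=\bar s_t+\frac{k_1}{\ell\sqrt{|t|}},\qquad
\kappa=\max_{k\in\mathcal{K}_t}\varsigma\langle s,\psi_k\rangle+\frac{k_2}{\ell},\qquad
R^t_k(y)=\varsigma\Big(\sum_{i\le k}y_{(i)}-k\nu\Big)-\kappa\,\omega_k.
\]
For a fixed node, variable and label, $R^t(Y)$ is a Gaussian random walk with deterministic drift. Let $\eta_{t,j}(\tau;y)$ be the quantity of Lemma \ref{near} computed from $R^t(y)$ and $\mathcal{K}_t$.

A \emph{labelled tree} is a tree with a label at every internal node. Say that it \emph{fits} $Y$ if, at each internal node, $\tau_t$ maximizes $\varsigma\langle Y,\psi_k\rangle$ over $\mathcal{K}_t$, the maximum $\kappa'$ satisfies $|\kappa-\kappa'|\le1/\ell$, and $|\nu-\bar Y_t|\le1/(\ell\sqrt{|t|})$. On $\Omega$, every $T\preceq T_{max}^{(M)}$ has a labelling which fits $Y$.

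In that case $\varsigma(\sum_{i\le k}Y_{(i)}-k\bar Y_t)-\kappa'\omega_k$ is nonpositive on $\mathcal{K}_t$ and vanishes at $\tau_t$. Moreover $|\omega_k-\omega_{\tau_t}|\le|k-\tau_t|\sqrt{2/w_t}$. Hence, for every $u\in\mathbb{R}^n$ and every $j$ with $2^j\le w_t$,
\begin{equation}\label{perturb}
\eta_{t,j}(\tau_t;Y-u)\le2^{-j/2}\sum_{i\in L_{t,j}}|u_i|+\frac{1+\sqrt2}{\ell}\sqrt{\frac{2^j}{w_t}}.
\end{equation}

\medskip\noindent\emph{Step 2: the weight of a labelled tree.}
Fix a labelled tree $T$ with $D$ leaves. Let $F_{t,j}$ be the part of $t$ covered by the layers $L_{t',j}$ of its proper ancestors. By Lemma \ref{layers}, $|F_{t,j}|\le2d\,2^j$.

Put $\bar h_t=(\lfloor\log_2w_t\rfloor-1)_+$. Let $h_t$ be the smallest $j<\bar h_t$ such that $|L_{t,j}\cap F_{t,j}|>2^j/\ell^4$, and let $h_t=\bar h_t$ if there is none. Let $I_t$ be the dyadic interval of $2^{h_t}$ integers containing $\tau_t$.

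Given the splits of the ancestors of $t$, its variable, $\bar h_t$ and $h_t$, the interval $I_t$ belongs to a list of at most $10\ell^5$ intervals. Indeed, if $h_t=\bar h_t$, then $\tau_t$ is within $2^{h_t+2}$ of $0$ or of $|t|$, which leaves at most $10$ intervals. If $h_t<\bar h_t$, then $I_t$ contains a cut whose layer at scale $h_t$ has more than $2^{h_t}/\ell^4$ points of $F_{t,h_t}$. Each point serves at most three intervals, which leaves at most $6d\ell^4$ of them.

For a leaf $A$ put $j_A=\lfloor\log_2(|A|/d)\rfloor$, which may be negative. For $0\le j<\ell$, define
\[
\theta_{t,j}=\frac1\ell+\sum_{\text{leaves }A:\ t\in\mathcal{F}_j(A)}2^{-|j-j_A|/4}.
\]
Since $\sum_{k\in\mathbb{Z}}2^{-|k|/4}\le12$, we have
\begin{equation}\label{theta}
\sum_{t,j}\theta_{t,j}\le D+24dD.
\end{equation}
Finally, set
\[
z_t(\tau;y)=\exp\Big(-\sum_{j<h_t}\frac{\eta_{t,j}(\tau;y)}{\theta_{t,j}}\Big),\qquad
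Z_t(y)=\sum_{\tau\in I_t\cap\mathcal{K}_t}z_t(\tau;y),\qquad
W_T(y)=\prod_tz_t(\tau_t;y).
\]

\medskip\noindent\emph{Step 3: the weights have a small expected sum.}
We prove that, summing over labelled trees,
\begin{equation}\label{total}
\sum_{|T|=D}\E W_T(Y)\le\exp\big(CD(d+\log\ell)\big).
\end{equation}
The \emph{skeleton} of $T$ records its shape, the numbers $j_A$, and at each internal node the variable, the label, $\lfloor\log_2w_t\rfloor$, $h_t$ and the position of $I_t$ in its list. There are at most $\ell^{CD}$ skeletons. A skeleton determines all the $\theta_{t,j}$, and is shared by at most $n^D\le2^{\ell D}$ labelled trees.

Fix a skeleton and choose the cuts from the root downwards. On arrival at $t$, the interval $I_t$ and the function $z_t(\cdot;Y)$ are already determined, and $z_t/Z_t$ is a probability on $I_t\cap\mathcal{K}_t$. Hence $\sum_TW_T/\prod_tZ_t\le1$, where the sum is over the trees with this skeleton. It follows that
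\[
\E\sum_TW_T\le\E\max_T\prod_tZ_t\le\Big(\sum_T\E\prod_tZ_t^\ell\Big)^{1/\ell}\le2^D\max_T\Big(\E\prod_tZ_t^\ell\Big)^{1/\ell}.
\]
For a fixed $T$, we have $Z_t=1$ if $h_t=0$. Otherwise $Z_t$ depends only on the errors in $L_{t,h_t+1}$. By Lemma \ref{layers}, each observation lies in at most $2d\ell$ of these layers. Apply Lemma \ref{known}(a), then Lemma \ref{near} with $m=2d\ell^2$, and then (\ref{theta}):
\[
\Big(\E\prod_tZ_t^\ell\Big)^{1/\ell}\le\prod_t(\E Z_t^m)^{1/m}\le\ell^{CD}e^{CdD}.
\]
Summing over the skeletons gives (\ref{total}).

\medskip\noindent\emph{Step 4: a tree which fits keeps a large weight.}
We prove that, if $T$ fits $Y$,
\begin{equation}\label{robust}
W_T(Y-u)\ge\exp\big(-9D-26\sqrt{dD}\,\|u\|\big)\qquad\text{for all }u\in S_T.
\end{equation}
Divide (\ref{perturb}) by $\theta_{t,j}$ and sum over $t$ and $j<h_t$. As $\theta_{t,j}\ge1/\ell$, the last term contributes at most $9D$. We split each layer into $L_{t,j}\cap F_{t,j}$ and $L_{t,j}\setminus F_{t,j}$.

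For $j<h_t$, the first part has at most $2^j/\ell^4$ points. By the Cauchy--Schwarz inequality and Lemma \ref{layers}, these parts contribute at most
\[
\frac1\ell\sum_{t,j}\|u\one_{L_{t,j}}\|\le\frac1\ell\sqrt{D\ell}\,\sqrt{2d\ell}\,\|u\|=\sqrt{2dD}\,\|u\|.
\]

For fixed $j$, the sets $L_{t,j}\setminus F_{t,j}$ are pairwise disjoint. With Lemma \ref{layers}, this gives for every leaf $A$
\[
\sum_t|A\cap(L_{t,j}\setminus F_{t,j})|\le\min\{|A|,2d\,2^j\}\le2d\,2^{\min(j,j_A)}.
\]
Whenever $L_{t,j}$ meets $A$, we have $1/\theta_{t,j}\le2^{|j-j_A|/4}$. If $u_A$ denotes the value of $u$ on $A$, the second parts therefore contribute at most
\[
\sum_A|u_A|\,2d\,2^{j_A/2}\sum_j2^{-|j-j_A|/4}\le24\sqrt d\sum_A|u_A|\sqrt{|A|}\le24\sqrt{dD}\,\|u\|.
\]
This proves (\ref{robust}).

\medskip\noindent\emph{Step 5: resampling.}
Fix a labelled tree $T$ with $D$ leaves. Let $\eps'$ be an independent copy of $\eps$, and put $u=\Pi_T(\eps-\eps')$. Then $Y-u$ has the law of $Y$ and is independent of $\Pi_T\eps$. The event $\|\Pi_T\eps'\|^2\le2D$ is independent of $Y$ and has probability at least $1/2$. If it occurs, if $T$ fits $Y$, and if $\|\Pi_T\eps\|^2\ge x$, then (\ref{robust}) gives
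\[
1\le W_T(Y-u)\,e^{CdD+\|\Pi_T\eps\|^2/8}\le W_T(Y-u)\,e^{CdD+\|\Pi_T\eps\|^2/4-x/8}.
\]
Taking expectations,
\[
\PP\big(T\text{ fits }Y,\ \|\Pi_T\eps\|^2\ge x\big)\le2^{1+D/2}e^{CdD-x/8}\,\E W_T(Y).
\]
Choose $x=C'D(d+\log\ell)+8\xi$ with $C'$ large. By (\ref{total}), the sum of these probabilities over all labelled trees and all $D$ is at most $e^{-\xi}$. Adding $\PP(\Omega^c)$ proves (\ref{noise}).

\medskip\noindent\emph{Step 6: the oracle inequality.}
Write $\hat s=\hat s_{M,\hat T}$ and $\lambda=\lambda(n,d)$, and let $T\preceq T_{max}^{(M)}$. The definition of $\hat T$ gives
\[
\|s-\hat s\|^2\le\|s-\Pi_Ts\|^2+2\langle\eps,\hat s-\Pi_Ts\rangle+\alpha\lambda(|T|-|\hat T|).
\]
The union $T'$ of $T$ and $\hat T$ is a subtree of $T_{max}^{(M)}$ with at most $|T|+|\hat T|$ leaves, and $\hat s-\Pi_Ts\in S_{T'}$. Thus
\[
2\langle\eps,\hat s-\Pi_Ts\rangle\le4\|\Pi_{T'}\eps\|^2+\tfrac12\|s-\hat s\|^2+\tfrac12\|s-\Pi_Ts\|^2.
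\]
Applying (\ref{noise}) to $T'$ and using $\alpha\ge4C_0$ yields (\ref{oracle}).

For Remark \ref{joint}, repeat this step with $S_T+S_{\hat T}$ in place of $S_{T'}$. The projection of $\eps$ on this space is controlled by a union bound over the at most $(4np)^{D+D'}$ pairs of trees with $D$ and $D'$ leaves. \hfill$\Box$

\subsubsection{Proof of Proposition \ref{P3}}

The upper bound follows from Proposition \ref{P2} with $\xi=1$ and $\alpha=\max\{4C_0,64\}$, since $\log(np)\le2\log n$.

Now let $\lambda$ be adequate. If $q=\min\{p,\log n\}$ exceeds a suitable absolute constant, the event of Proposition \ref{P1} has probability more than $1/2$. The selected pair is reachable, so $cq^2\le C_1\lambda|T_1|\le C_1\lambda q$. Hence $\lambda\ge cq/C_1$.

Next take $s=0$, with one variable uniform on $[0,1]$ and the others constant. By Lemma \ref{known}(b), for large $n$ the first split gains at least $\log\log n$ with probability more than $1/2$. If $\lambda<\log\log n$, the selected tree then contains this split, and its squared error is at least $\log\log n$. Comparison with the root gives $\log\log n\le C_1\lambda$. So $\lambda\ge C_1^{-1}\log\log n$ in every case, which also covers bounded $q$.

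The two lower bounds give the result, because $\min\{p+\log\log n,\log n\}\le q+\log\log n$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Birg\'e and Massart(2007)]{BM} Birg\'e, L., Massart, P., 2007. Minimal penalties for Gaussian model selection. Probab. Theory Related Fields 138, 33--73.

\bibitem[Blum and Hardt(2015)]{BH} Blum, A., Hardt, M., 2015. The Ladder: a reliable leaderboard for machine learning competitions. Proc. 32nd International Conference on Machine Learning.

\bibitem[Breiman et al.(1984)]{BFOS} Breiman, L., Friedman, J., Olshen, R., Stone, C., 1984. Classification and Regression Trees. Wadsworth.

\bibitem[Cattaneo et al.(2022)]{CKT} Cattaneo, M.D., Klusowski, J.M., Tian, P.M., 2022. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

\bibitem[Darling and Erd\H{o}s(1956)]{DE} Darling, D.A., Erd\H{o}s, P., 1956. A limit theorem for the maximum of normalized sums of independent random variables. Duke Math. J. 23, 143--155.

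\bibitem[Dietz(1982)]{Dietz} Dietz, P.F., 1982. Maintaining order in a linked list. Proc. 14th ACM Symposium on Theory of Computing, 122--127.

\bibitem[Dwork et al.(2015)]{Dwork} Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A., 2015. The reusable holdout: preserving validity in adaptive data analysis. Science 349, 636--638.

\bibitem[Finner(1992)]{Finner} Finner, H., 1992. A generalization of H\"older's inequality and some probability inequalities. Ann. Probab. 20, 1893--1901.

\bibitem[Gey(2012)]{Gey} Gey, S., 2012. Risk bounds for CART classifiers under a margin condition. Pattern Recognition 45. arXiv:0902.3130.

\bibitem[Gey and Mary-Huard(2014)]{GMH} Gey, S., Mary-Huard, T., 2014. Risk bounds for embedded variable selection in classification trees. IEEE Trans. Inform. Theory 60. arXiv:1108.0757.

\bibitem[Gey and N\'ed\'elec(2005)]{GN} Gey, S., N\'ed\'elec, E., 2005. Model selection for CART regression trees. IEEE Trans. Inform. Theory 51, 658--670.

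\bibitem[Klusowski and Tian(2024)]{KT} Klusowski, J.M., Tian, P.M., 2024. Large scale prediction with decision trees. J. Amer. Statist. Assoc. 119. arXiv:2104.13881.

\bibitem[Sauv\'e and Tuleau-Malot(2011)]{STM} Sauv\'e, M., Tuleau-Malot, C., 2011. Variable selection through CART. arXiv:1101.0689.

\bibitem[Xu et al.(2026)]{XCT} Xu, Z., Cai, Y., Tan, Y.S., 2026. On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

\bibitem[Yao and Davis(1986)]{YD} Yao, Y.-C., Davis, R.A., 1986. The asymptotic behavior of the likelihood ratio statistic for testing a shift in mean in a sequence of independent normal variates. Sankhy\=a Ser. A 48, 339--353.

\end{thebibliography}

\end{document}
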